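# Disturbance-Independent Tracking Bounds for Spacecraft Formation Reconfiguration Using a Nonsingular Adaptive Law on Measured Second-Order Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the tracking theorem of Lee, Cho, and Oliveira for a sliding mode disturbance observer (SMDO) combined with an adaptive sliding mode controller (ASMC). That theorem states ultimate error bounds, assuming that the disturbance rate and the adaptive input rates are bounded along the closed-loop trajectory. Here the architecture is kept, and the adaptive law is replaced by a time-invariant law that is continuous for all values of the measurements. The setting is continuous time, with unsaturated thrusters and measured position, velocity, and acceleration.

Under an explicit tuning rule, solutions exist globally and obey the same tracking bounds without either rate assumption, up to a decaying transient that does not depend on the disturbance. The disturbance may be any signal with one-sided limits, including unbounded and discontinuous ones. An unknown continuous state-dependent force and an unknown uniformly positive thrust matrix are also admitted. When the lumped disturbance is Lipschitz, the adaptive gain and the adaptive input rate are ultimately at most a prescribed factor, arbitrarily close to one, times its Lipschitz constant. The change of law is necessary: under the original law, the worst-case ultimate error grows logarithmically with the disturbance rate, and the coefficient is determined exactly.

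**Keywords:** Spacecraft formation flying; Second-order sliding surface; Adaptive sliding mode control; Disturbance observer; Prescribed accuracy

## 1. Introduction

Formation flying missions require a chaser spacecraft to follow a relative trajectory with an accuracy fixed during mission design. The perturbing forces are poorly known at that stage. Some depend on the state or on the commanded thrust, and some change abruptly, as at thruster cut-off. An error bound that depends only on the controller parameters is therefore of particular value.

Lee et al. (2026a) proposed such a bound for transfer to, and maintenance of, a projected circular orbit (PCO). Their SMDO and ASMC act on acceleration-level sliding surfaces and use the gain law of Cho et al. (2020). Their Theorems 1 and 2 assume that the lumped disturbance has a bounded derivative and that the adaptive input rates remain bounded. A later version (Lee et al., 2026b) filters the observer surface, reports boundedness and repeated recovery of the boundary layer, and carries a disturbance-dependent filter residual into the error bounds. It keeps the bound on the disturbance rate along the trajectory, and notes that discontinuous disturbances and unconditional stability of the nonlinear dynamics are not covered.

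Unknown disturbance bounds have also been treated in the general control literature. Ilchmann and Ryan (1994) used a nondecreasing gain with a dead zone, a device also employed by Karafyllis and Krstic (2026). It assigns the asymptotic error for bounded disturbances, but the transient depends on their size. Plestan et al. (2010) allowed the gain to decrease and obtained an ultimate bound that depends on the disturbance. Funnel control (Ilchmann et al., 2002; Berger et al., 2023) and barrier-function adaptation (Obeid et al., 2018) give disturbance-independent bounds without acceleration measurements. Cruz-Ancona et al. (2023) added a uniform reaching phase by means of a time-dependent gain. Chitour et al. (2022) treated measurable perturbations bounded by an unknown multiple of a known function.

Three issues remain. First, funnel and barrier feedbacks have a pole in the measured error. A large initial error therefore requires a reaching stage or a time-varying boundary, and a measurement error can move the feedback out of its domain of validity (see Ovalle et al., 2025). Second, the laws above that have no pole give no disturbance-independent transient. Third, a rate bound imposed on the closed-loop trajectory cannot be checked in advance.

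This paper addresses these issues by using the acceleration information already present in the exact second-order surface. The contributions, all for continuous time and unsaturated thrusters, are the following.

- A time-invariant adaptive law without a pole is given. Under assumption (H) and tuning rule (10) below, it yields global solutions and the tracking bounds of Lee et al. (2026a) for disturbances with no size or rate bound. The transient is independent of the disturbance and vanishes for zero initial errors (Theorems 1 and 2).
- For a Lipschitz lumped disturbance, the bound on the adaptive input rate becomes a conclusion, with an asymptotic constant arbitrarily close to optimal. The pointwise residual bound is also recovered when the adaptation rate is allowed to grow. For exact thrusters and Lipschitz force models, the Lipschitz property along the trajectory is itself proved (Corollary 1).
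- Bounded measurement errors of any size, with one-sided limits, enlarge the tracking bounds by an explicit amount that is again independent of the disturbance (Corollary 2).
- Under the original law, the worst-case ultimate error is asymptotic to an explicit multiple of $\ln\Gamma$, where $\Gamma$ bounds the disturbance rate. Hence Theorems 1 and 2 of Lee et al. (2026a) fail for large $\Gamma$ (Theorem 3). Moreover, no finite-dimensional, continuous, globally defined controller using only position and velocity has a disturbance-independent velocity transient (Proposition 1).

Section 2 states the model, and Section 3 gives the controller. Section 4 proves the main results, and Section 5 examines the alternatives. Sections 6 and 7 cover implementation and numerical values, and Section 8 concludes.

## 2. System Modeling and Problem Statement

### 2.1. Relative Motion Model

Let $q\in\mathbb R^3$ be the position of the chaser in the local frame of a target with mean motion $n$. The nominal acceleration (Clohessy and Wiltshire, 1960) is $a=A_1q+A_2\dot q$, where

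$$
A_1=\operatorname{diag}(3n^2,0,-n^2),\qquad
A_2=\begin{bmatrix}0&2n&0\\-2n&0&0\\0&0&0\end{bmatrix}.
$$

The actual motion is

$$
\ddot q=a+u+d,\qquad d=d_0(t)+f(t,q,\dot q)+(G(t)-I)u. \tag{1}
$$

Here $d_0$ is an external disturbance, $f$ collects unmodeled forces, and $G$ represents mass error and thruster misalignment.

A function on $[0,\infty)$ is *regulated* if it has finite one-sided limits at every point. Regulated functions are measurable and locally bounded, and they include all piecewise continuous functions. The standing assumption is:

**(H)** The functions $d_0$ and $G$ are regulated, and $f$ is continuous. There is $g>0$ such that $y^\top G(t)y\ge g\|y\|^2$ for all $t$ and $y$.

The controller does not know $d_0$, $f$, $G$, or $g$, and no growth condition is imposed.

### 2.2. Problem Statement

The reference $q_n$ is continuously differentiable and satisfies

$$
\ddot q_n=a_n+u_r,\qquad a_n=A_1q_n+A_2\dot q_n.
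$$

The signals $q_n$, $\dot q_n$, and $u_r$ are bounded, and $u_r$ is piecewise continuous. The minimum-energy transfer followed by a PCO in Lee et al. (2026a) has these properties. They imply $\Gamma_a:=\operatorname{ess\,sup}\|\dot a_n\|<\infty$.

The objective is to bound $e=q-q_n$ and $\dot e$ at every time, in terms of design parameters and initial errors only.

The Euclidean and maximum norms are written $\|\cdot\|$ and $\|\cdot\|_\infty$. Further, $y_+=\max\{y,0\}$, and $\lfloor y\rceil^\nu$ has components $\operatorname{sgn}(y_i)|y_i|^\nu$. Solutions are understood in the sense of Carathéodory and need not be unique. Relations involving derivatives hold almost everywhere. For absolutely continuous $y$, the derivative of $y_+$ vanishes almost everywhere on $\{y\le0\}$.

## 3. SMDO–ASMC Control Design

Sections 3.1 and 3.2 recall the architecture of Lee et al. (2026a). The new element is the adaptive law of Section 3.3.

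### 3.1. SMDO Layer

The input and the auxiliary system are

$$
u=u_r+u_{\rm asmc}+u_{\rm smdo},\qquad
\ddot{\hat q}=\hat a+u_r+u_{\rm asmc},\qquad
\hat a=A_1\hat q+A_2\dot{\hat q}. \tag{2}
$$

Put $\tilde q=q-\hat q$ and $\tilde a=a-\hat a$. For $\lambda_1,\lambda_2>0$ and $0<\nu_s<1$, define

$$
\begin{gathered}
s_1=\dot{\tilde q}+\lambda_1\tilde q,\qquad
s_2=\dot s_1+\lambda_2\lfloor s_1\rceil^{\nu_s},\\
u_{\rm smdo}=-\tilde a-\lambda_1\dot{\tilde q}-\lambda_2\lfloor s_1\rceil^{\nu_s}+v_s,
\end{gathered} \tag{3}
$$

where $v_s$ is the adaptive component. Since $\ddot{\tilde q}=\tilde a+u_{\rm smdo}+d$, the second-order surface equals the residual disturbance:

$$
s_2=d+v_s. \tag{4}
$$

As in Theorems 1 and 2 of Lee et al. (2026a), $s_2$ is available to the controller. This amounts to measuring $q$, $\dot q$, and $\ddot q$.

### 3.2. ASMC Layer

Put $\hat e=\hat q-q_n$, so that $e=\hat e+\tilde q$. For $C_1,C_2>0$ and $0<\nu_a<1$, define

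$$
\begin{gathered}
\sigma_1=\dot{\hat e}+C_1\hat e,\qquad
\sigma_2=\dot\sigma_1+C_2\lfloor\sigma_1\rceil^{\nu_a},\\
u_{\rm asmc}=-\hat a-C_1\dot{\hat e}-C_2\lfloor\sigma_1\rceil^{\nu_a}+v_a.
\end{gathered} \tag{5}
$$

Since $\ddot{\hat e}=\hat a-a_n+u_{\rm asmc}$, it follows that

$$
\sigma_2=-a_n+v_a. \tag{6}
$$

### 3.3. Adaptive Law

Each layer uses one copy of the same law, with the symbols of Table 1.

**Table 1.** Canonical symbols and their meaning in each layer.

| Canonical | SMDO | ASMC |
|---|---|---|
| $x,\ z_1,\ z$ | $\tilde q,\ s_1,\ s_2$ | $\hat e,\ \sigma_1,\ \sigma_2$ |
| $\alpha,\ \beta,\ \nu,\ \Delta$ | $\lambda_1,\ \lambda_2,\ \nu_s,\ \epsilon$ | $C_1,\ C_2,\ \nu_a,\ \delta$ |
| $v,\ P,\ P^*,\ \kappa,\ \mu$ | $v_s,\ L,\ L^*,\ \eta,\ \mu_s$ | $v_a,\ K,\ K^*,\ \gamma,\ \mu_a$ |
| $B,\ \chi,\ w$ | $B_s,\ \chi_s,\ w_s$ | $B_a,\ \chi_a,\ w_a$ |

With $\Delta,P^*>0$ and $r=\|z\|/\Delta$, the law is

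$$
\dot v=-\Big(1+\frac{c\kappa\|z\|}{P^*}\Big)\frac{P+P^*}{\Delta}\,z, \tag{7}
$$

$$
\dot P=\Big(1+\frac{P}{P^*}\Big)\kappa\,\big[P(r-1)+P^*r\big], \tag{8}
$$

$$
\dot\kappa=\mu\min\{1,(r-1)_+\}. \tag{9}
$$

Let $B=(\Delta/\beta)^{1/\nu}$. The tuning rule, which involves only design parameters, is

$$
P(0)\ge0,\qquad \kappa_0:=\kappa(0)\ge\Delta/B,\qquad 0\le\mu\le\kappa_0^2,\qquad c>1. \tag{10}
$$

Write $\bar c=c/(c-1)$. Deleting the first parenthesis in (7) and in (8), and taking $\mu=0$, gives the original law.

The right-hand sides of (7)–(9) are locally Lipschitz on the whole space. The input $u$ depends on $s_2$ only through the integrator state $v_s$, so there is no algebraic loop.

Three known ideas enter the design. By (11) below, $P+P^*$ is a reciprocal barrier gain of the kind used by Ilchmann et al. (2002) and Obeid et al. (2018). Here the barrier acts on an internal running average of $r$, which a jump in the measurement cannot move. The extra term in (7) has the form of the elementary braking rule, squared speed divided by remaining distance. Equation (9) is the dead-zone update of Ilchmann and Ryan (1994), applied to the adaptation rate so that the gain $P$ can still decrease.

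## 4. Boundedness and Stability Analysis

### Canonical form

Equation (8) keeps $P+P^*$ positive. Define $\theta=P^*/(P+P^*)$, and let $w$ be the norm of the right-hand side of (7). Direct substitution gives

$$
\dot\theta=\kappa(1-\theta-r),\qquad
\dot v=-kz,\quad k=\frac{P^*+c\kappa\Delta r}{\Delta\theta},\qquad
w=\frac{P^*r+c\kappa\Delta r^2}{\theta}. \tag{11}
$$

Thus $1-\theta$ is a low-pass filtered copy of $r\ge0$, and $0<\theta\le1$ as long as the solution exists. Because $\kappa$ is nondecreasing,

$$
\frac{d}{dt}\frac{\Delta\theta}{\kappa}\le\Delta(1-\theta)-\|z\|,\qquad
0<\frac{\Delta\theta}{\kappa}\le B\theta. \tag{12}
$$

Rule (10) is assumed in the three lemmas below. The first includes error terms $\omega$ and $m$, which are used only in Corollary 2.

**Lemma 1 (Disturbance-independent cascade bound).** *Let (8) and (9) hold on $[0,T)$, with $z$ measurable and locally bounded. Suppose that*

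$$
\dot x=-\alpha x+z_1,\qquad \dot z_1=z-\omega-\beta\lfloor z_1+m\rceil^\nu,
$$

*where $\|\omega(t)\|_\infty\le\bar\omega$ and $\|m(t)\|_\infty\le\bar m$. Put*

$$
\bar B=\Big(\frac{\Delta+\bar\omega}{\beta}\Big)^{1/\nu},\qquad
Z_0=\|z_1(0)\|_\infty,\qquad
\varrho=\beta\nu(\bar B+Z_0)^{\nu-1},
$$

$$
\chi(t)=\big[\alpha\|x(0)\|_\infty+(1+\alpha t)Z_0\big]e^{-\min\{\alpha,\varrho\}t}. \tag{13}
$$

*Then, for $0\le t<T$ and $0\le t_1\le t_2<T$,*

$$
\max\{\|z_1\|_\infty,\ \alpha\|x\|_\infty\}\le\bar m+\bar B+\chi(t),\qquad
\|\dot x\|_\infty\le2(\bar m+\bar B)+\chi(t), \tag{14}
$$

$$
\int_{t_1}^{t_2}\|z\|\,dt\le\Delta\,(t_2-t_1+1/\kappa_0). \tag{15}
$$

*Proof.* Integrating (12) gives (15). For (14), fix a component $i$ and set

$$
W=|z_{1,i}|-\bar m+\Delta\theta/\kappa .
$$

By (12), $W(0)\le Z_0+\bar B$.

Consider times at which $W>\bar B$. Since $\bar B\ge B$, one has $|z_{1,i}|-\bar m\ge W-B\theta>0$. Hence $z_{1,i}+m_i$ has the sign of $z_{1,i}$ and modulus at least $W-B\theta$. The contribution of $z$ to the derivative of $|z_{1,i}|$ is at most $\|z\|$, and it is cancelled by the last term in the first inequality of (12). Therefore

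$$
\dot W\le\bar\omega+\Delta(1-\theta)-\beta(W-B\theta)^\nu .
$$

Concavity and subadditivity of $y\mapsto y^\nu$ give

$$
(W-B\theta)^\nu\ge(1-\theta)W^\nu+\theta(W-B)^\nu\ge W^\nu-\theta B^\nu .
$$

Because $\beta B^\nu=\Delta$, the terms in $\theta$ cancel as well:

$$
\dot W\le-\beta(W^\nu-\bar B^\nu)\qquad\text{whenever } W>\bar B .
$$

Thus $W\le\bar B+Z_0$ throughout. The mean value theorem then gives $\dot W\le-\varrho(W-\bar B)$ whenever $W>\bar B$. Since $|z_{1,i}|\le W+\bar m$,

$$
\|z_1(t)\|_\infty\le\bar m+\bar B+Z_0e^{-\varrho t}.
$$

Variation of constants yields

$$
\alpha\|x(t)\|_\infty\le\bar m+\bar B+\big(\alpha\|x(0)\|_\infty+\alpha tZ_0\big)e^{-\min\{\alpha,\varrho\}t}.
$$

Adding the last two inequalities bounds $\dot x=z_1-\alpha x$. ∎

Lemma 1 holds only while the solution exists, and (8) is quadratic in $P$. The next lemma shows that the feedback prevents finite escape.

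**Lemma 2 (Absence of finite escape).** *Let $T<\infty$, and let (7)–(9) hold on $[0,T)$ with $z=b(t)+G(t)v$. Suppose that $b$ and $G$ are measurable and bounded, that both have limits as $t\uparrow T$, and that $y^\top G(t)y\ge g\|y\|^2$ with $g>0$. Then $v$, $P$, and $\kappa$ are bounded on $[0,T)$.*

*Proof.* By (9), $\kappa\le\bar\kappa:=\kappa_0+\mu T$. Let $\bar G=\sup\|G\|$. The limit $G(T^-)$ is invertible, so $v_*=-G(T^-)^{-1}b(T^-)$ is defined. Then

$$
z=G(t)(v-v_*)+\varphi(t),\qquad \varphi=b+Gv_*\to0\quad(t\uparrow T).
$$

Choose $\varsigma>0$ with $\varsigma(1+\bar G/g)\le\Delta/2$, and choose $t_0<T$ with $\|\varphi\|\le\varsigma$ on $[t_0,T)$. On this interval define

$$
Y=\big(\|v-v_*\|-\varsigma/g\big)_+,\qquad H=\Big(\ln\frac1{2\theta}\Big)_+ .
$$

From $\dot v=-kz$ and the choice of $\varsigma$,

$$
\dot Y\le-gkY,\qquad r\le\bar GY/\Delta+1/2 .
$$

Where $\theta<1/2$, equation (11) and $k\ge P^*/(\Delta\theta)$ give

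$$
\dot H=\frac{\kappa(r-1+\theta)}{\theta}\le\frac{\bar\kappa\bar G\,Y}{\Delta\theta}\le\frac{\bar\kappa\bar G}{P^*}\,kY .
$$

Elsewhere $\dot H=0$. Hence $H+\bar\kappa\bar GY/(gP^*)$ is nonincreasing on $[t_0,T)$. Both terms are nonnegative, so $v$ and $1/\theta$ are bounded. ∎

**Lemma 3 (Input rate, gain, and pointwise residual).** *Let (7)–(9) hold on $[0,\infty)$ with $z=b+v$, where $b$ is locally absolutely continuous. Then*

$$
\dot w\le h\,\big(\|\dot b\|-w/\bar c\big),\qquad
h:=\frac{P^*+2c\kappa\Delta r}{\Delta\theta}\ge\frac{P^*}{\Delta}. \tag{16}
$$

*If $\|\dot b\|\le\Gamma$, then*

$$
\begin{gathered}
\max\{w(t),P(t)\}\le\max\{\bar c\,\Gamma,\ w(0),\ P(0)\}\quad(t\ge0),\\
\limsup_{t\to\infty}\max\{w,P\}\le\bar c\,\operatorname*{ess\,limsup}_{t\to\infty}\|\dot b\| .
\end{gathered} \tag{17}
$$

*If also $\mu>0$, then $\kappa$ is bounded and $\limsup_{t\to\infty}\|z\|\le\Delta$.*

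*Proof.* The vector $\dot v$ points opposite to $z$, so

$$
\Delta\dot r\le\|\dot b\|-w. \tag{18}
$$

Differentiating $w$ in (11) gives

$$
\dot w=h\Delta\dot r+\frac{c\dot\kappa\Delta r^2}{\theta}+\frac{\kappa(r-1+\theta)}{\theta}\,w .
$$

By (9) and (10), $\dot\kappa\le\kappa^2r$. The middle term is therefore at most $(\dot\kappa/\kappa)w\le\kappa rw/\theta$. The last term is also at most $\kappa rw/\theta$. Since $2\kappa r/\theta\le h/c$, inequality (18) gives (16).

Next, $(P+P^*)r\le w$, so (8) implies $\dot P\le(\kappa/\theta)(w-P)$, where $\kappa/\theta\ge\kappa_0$. Comparison in this inequality and in (16) proves the first line of (17). Starting the comparison at arbitrarily late times proves the second.

Now let $\mu>0$ and suppose that $\kappa$ is unbounded. Put $r_\Gamma=\Gamma/(\Gamma+P^*)<1$ and $\bar r=1-\theta$, so that $\dot{\bar r}=\kappa(r-\bar r)$. Choose $t_1$ such that $\zeta=\Gamma/(\Delta\kappa(t_1))$ satisfies $r_\Gamma+\sqrt{2\zeta}<1$. For $t\ge t_1$ define

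$$
V=\tfrac12(r-r_\Gamma)_+^2+\zeta\,(r_\Gamma-\bar r)_+ .
$$

Whenever $V>\zeta$, one has $r>r_\Gamma$ and $(r-r_\Gamma)^2\ge2(V-\zeta)$. At such times there are two cases.

If $\bar r<r_\Gamma$, then $w\ge P^*r$ and $\zeta\kappa\ge\Gamma/\Delta$ give

$$
\dot V\le(r-r_\Gamma)\frac{\Gamma-P^*r}{\Delta}-\frac\Gamma\Delta(r-\bar r)\le-\frac{P^*}{\Delta}(r-r_\Gamma)^2 .
$$

If $\bar r\ge r_\Gamma$, then $w\ge(P^*+\Gamma)r$. Hence $\Gamma-w\le-(P^*+\Gamma)(r-r_\Gamma)$, and the same final bound on $\dot V$ holds.

In both cases $\dot V\le-(2P^*/\Delta)(V-\zeta)$. It follows that $\limsup V\le\zeta$ and $\limsup r<1$. Then $\kappa$ is eventually constant, which is a contradiction.

Thus $\kappa$ is bounded, and $\min\{1,(r-1)_+\}$ is integrable. This function is Lipschitz because $\|\dot z\|\le\Gamma+\sup w$. It therefore tends to zero, so $\limsup r\le1$. ∎

### Main results

In the theorems,

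$$
B_s=(\epsilon/\lambda_2)^{1/\nu_s},\qquad B_a=(\delta/C_2)^{1/\nu_a},
$$

and $\chi_s,\chi_a$ are given by (13) with $\bar\omega=0$. These two functions decay exponentially and do not depend on $d_0$, $f$, or $G$.

**Theorem 1 (Global existence and SMDO bounds).** *Assume (H), and let both layers use (7)–(10). From any initial state the closed loop has a solution, and every maximal solution is defined on $[0,\infty)$. Each such solution has the following properties.*

*(i) For all $t\ge0$ and $t_2\ge t_1\ge0$,*

$$
\|s_1\|_\infty\le B_s+\chi_s(t),\qquad
\|\tilde q\|_\infty\le\frac{B_s+\chi_s(t)}{\lambda_1},\qquad
\|\dot{\tilde q}\|_\infty\le2B_s+\chi_s(t), \tag{19}
$$

$$
\int_{t_1}^{t_2}\|d+v_s\|\,dt\le\epsilon\,\big(t_2-t_1+1/\eta(0)\big).
$$

*(ii) If $d$ is Lipschitz along the solution with constant $\Gamma_s$, then*

$$
\max\{\|\dot v_s\|,L\}\le\max\{\bar c\,\Gamma_s,\ w_s(0),\ L(0)\},\qquad
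\limsup_{t\to\infty}\max\{\|\dot v_s\|,L\}\le\bar c\,\operatorname*{ess\,limsup}_{t\to\infty}\|\dot d\| .
$$

*If also $\mu_s>0$, then $\eta$ is bounded and $\limsup_{t\to\infty}\|d+v_s\|\le\epsilon$.*

*Proof.* After substitution of (4) and (6), the closed loop is an ordinary differential equation in

$$
(q,\dot q,\hat q,\dot{\hat q},v_s,L,\eta,v_a,K,\gamma).
$$

Its right-hand side is measurable in time, continuous in the state, and bounded on bounded sets. Solutions therefore exist, and a maximal solution with a finite end time $T$ must be unbounded.

Suppose that $T<\infty$. Lemma 1 applies to both layers with $\omega=m=0$. By (14), the signals $s_1,\sigma_1,\dot{\tilde q},\dot{\hat e}$ are bounded. By (15), $s_2$ and $\sigma_2$ are integrable on $[0,T)$, and hence so are $\dot s_1$ and $\dot\sigma_1$. It follows that $s_1,\sigma_1,\tilde q,\hat e$ have limits at $T$. The same is then true of $q,\dot q,\hat q,\dot{\hat q}$.

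Apply Lemma 2 to (6), with $b=-a_n$ and the identity in place of $G$. This bounds $v_a$, $K$, and $\gamma$. Then $\dot v_a$ is bounded, so $v_a$ has a limit at $T$. By (2), (3), and (5), the signal $u-v_s$ is bounded and has a limit at $T$.

Equation (4) can be written as

$$
s_2=b+Gv_s,\qquad b=d_0+f(t,q,\dot q)+(G-I)(u-v_s). \tag{20}
$$

By (H), this $b$ is bounded and has a limit at $T$. Lemma 2 now bounds $v_s$, $L$, and $\eta$. The whole state is bounded, which contradicts $T<\infty$.

Part (i) is Lemma 1 on $[0,\infty)$. Part (ii) is Lemma 3 with $b=d$. ∎

**Theorem 2 (ASMC and actual tracking-error bounds).** *Assume (H), and let both layers use (7)–(10). Every maximal solution satisfies, for all $t\ge0$,*

$$
\|\sigma_1\|_\infty\le B_a+\chi_a(t),\qquad
\|\hat e\|_\infty\le\frac{B_a+\chi_a(t)}{C_1},\qquad
\|\dot{\hat e}\|_\infty\le2B_a+\chi_a(t),
$$

$$
\|e(t)\|_\infty\le\frac1{C_1}\Big(\frac\delta{C_2}\Big)^{1/\nu_a}+\frac1{\lambda_1}\Big(\frac\epsilon{\lambda_2}\Big)^{1/\nu_s}+\frac{\chi_a(t)}{C_1}+\frac{\chi_s(t)}{\lambda_1}, \tag{21}
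$$

$$
\|\dot e(t)\|_\infty\le2\Big(\frac\delta{C_2}\Big)^{1/\nu_a}+2\Big(\frac\epsilon{\lambda_2}\Big)^{1/\nu_s}+\chi_a(t)+\chi_s(t). \tag{22}
$$

*If $q$, $\hat q$, and $q_n$ have the same initial position and velocity, then $\chi_a=\chi_s=0$. Furthermore,*

$$
\max\{\|\dot v_a\|,K\}\le\max\{\bar c\,\Gamma_a,\ w_a(0),\ K(0)\}.
$$

*If $\mu_a>0$, then $\gamma$ is bounded and $\limsup_{t\to\infty}\|\sigma_2\|\le\delta$.*

*Proof.* The solution is global by Theorem 1. Lemma 1 gives the first three bounds. Adding (19) through $e=\hat e+\tilde q$ gives (21) and (22). Formula (13) vanishes when $x(0)=\dot x(0)=0$. The remaining statements are Lemma 3 with $b=-a_n$. ∎

For $\mu_s,\mu_a>0$ and a Lipschitz lumped disturbance, these theorems give every inequality stated in Theorems 1 and 2 of Lee et al. (2026a), with the same constants and no hypothesis on the input rates. The position and velocity bounds do not require the Lipschitz condition.

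The motion stays in a tube around the reference that is known in advance. It is therefore enough that $f$ be continuous on a closed neighborhood of this tube, since it can be extended continuously outside. This covers inverse-square gravity and $J_2$ when the tube stays away from the center of the Earth.

**Remark 1 (Sharpness).** Let $G=I$ and $f=0$, and let $\mathbf i=(1,0,0)^\top$. For $0<r_0<1$, the values $s_2=\epsilon r_0\mathbf i$ and $\theta=1-r_0$ remain constant under the ramp disturbance $\dot d=w_s\mathbf i$. Along this solution, $\tilde q\to r_0^{1/\nu_s}(B_s/\lambda_1)\mathbf i$. The constant $B_s/\lambda_1$ in (19) therefore cannot be lowered.

Under a ramp $\dot d=\Gamma\mathbf i$, any rule for $v_s$ with $\limsup\|\dot v_s\|<\Gamma$ makes $s_2$, $s_1$, and $\tilde q$ diverge. The factor $\bar c$, which tends to one as $c\to\infty$, therefore cannot be replaced by a number below one.

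**Corollary 1 (Lipschitz force models).** *In the setting of Theorem 1, let $G=I$ and let $d_0$ be Lipschitz. Let $f$ be Lipschitz on $[0,\infty)\times\mathcal K$ for every compact $\mathcal K\subset\mathbb R^6$. Then $d$ is Lipschitz along every solution, so Theorem 1(ii) applies.*

*Proof.* By Theorem 2, $q$ and $\dot q$ are bounded, and so is $\|\sigma_2\|\le\delta w_a/K^*$. Since $\ddot q=\ddot q_n+\ddot{\hat e}+\ddot{\tilde q}$, the surface definitions give $\|\ddot q\|\le M_0+\|s_2\|$ for some constant $M_0$. Hence $d$ is locally Lipschitz. Using (11), there are constants $M_1,M_2$ with

$$
\|\dot d\|\le M_1+M_2\|s_2\|\le M_1+M_2\sqrt{\frac{\epsilon\,w_s}{c\,\eta(0)}}\, .
$$

By (16), $w_s$ decreases whenever it exceeds a fixed level. Thus $w_s$ is bounded, and so is $\dot d$. ∎

**Corollary 2 (Measurement errors).** *Assume (H) and (7)–(10). Let the SMDO be evaluated from $q+n_q$, $\dot q+n_v$, and $\ddot q+n_a$, where the errors are bounded and regulated. Put*

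$$
\bar m=\sup_t\|n_v+\lambda_1n_q\|_\infty,\qquad
\bar\omega=\sup_t\|n_a+\lambda_1n_v\|_\infty .
$$

*Then all maximal solutions are global. The true errors satisfy (19), (21), and (22), with $\chi_s$ computed from this $\bar\omega$ and with $B_s=(\epsilon/\lambda_2)^{1/\nu_s}$ replaced by*

$$
\bar m+\Big(\frac{\epsilon+\bar\omega}{\lambda_2}\Big)^{1/\nu_s}.
$$

*Proof.* Set $m=n_v+\lambda_1n_q$ and $\omega=n_a+\lambda_1n_v$. The surface that drives the adaptive law is

$$
z=\dot s_1+\omega+\lambda_2\lfloor s_1+m\rceil^{\nu_s}=d+v_s+n_a-A_1n_q-A_2n_v .
$$

The first expression puts the layer in the form of Lemma 1. The second adds a regulated term to $b$ in (20). The signal $u-v_s$ still has a limit at any finite end time, because the errors are regulated. The proofs of global existence and of the tracking bounds therefore apply unchanged. ∎

The controller does not need to know $\bar m$ or $\bar\omega$, and neither has to be small.

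## 5. Comparison with the Original Law and with Position–Velocity Feedback

With $Q=P+P^*$ and a constant $\kappa>0$, the original law reads

$$
\dot v=-Qz/\Delta,\qquad \dot Q=\kappa\,[Q(r-1)+P^*],\qquad Q(0)\ge P^*. \tag{23}
$$

**Theorem 3 (Logarithmic error growth under the original law).** *Let $G=I$ and $f=0$, let both layers use (23), and fix the initial state. For Lipschitz $d_0$, the solution is global, with bounded gains and bounded adaptive input rates. Let $E(\Gamma)$ be the supremum of $\limsup_{t\to\infty}\|\tilde q\|_\infty$ over all $\Gamma$-Lipschitz $d_0$. Then*

$$
E(\Gamma)\le\frac1{\lambda_1}\Big[B_s+\frac\epsilon\eta\ln\Big(1+\frac\Gamma{L^*}+\frac{\eta\epsilon\Gamma}{(L^*)^2}\Big)\Big],\qquad
\lim_{\Gamma\to\infty}\frac{E(\Gamma)}{\ln\Gamma}=\frac{\epsilon}{\lambda_1\eta}. \tag{24}
$$

*The limit is unchanged if $d_0$ is required to be smooth and bounded, or if $\tilde q$ is replaced by $e$.*

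*Proof.* Canonical symbols are used throughout.

*Upper bound.* Equation (23) preserves $Q\ge P^*$, and $\Delta\dot r\le\Gamma-Qr$. Hence $r$ is bounded and $\limsup r\le\Gamma/P^*$. The sum $S=Q+\kappa\Delta r$ satisfies

$$
\dot S\le\kappa(\Gamma+P^*+\kappa\Delta r-S).
$$

Therefore $Q$ and $\|\dot v\|=Qr$ are bounded, the solution is global, and

$$
\limsup Q\le\bar Q:=P^*+\Gamma(1+\kappa\Delta/P^*).
$$

Fix $Q_1>\bar Q$, and put $\ell=(\Delta/\kappa)\ln(Q_1/P^*)$ and $W=|z_{1,i}|+(\Delta/\kappa)\ln(Q_1/Q)$. For large $t$,

$$
|z_{1,i}|\le W\le|z_{1,i}|+\ell,\qquad \dot W\le\Delta-\beta|z_{1,i}|^\nu .
$$

Thus $\limsup|z_{1,i}|\le B+\ell$. Letting $Q_1\downarrow\bar Q$ and using $\dot x=-\alpha x+z_1$ proves the inequality in (24). The same argument applies to the ASMC layer, with $\Gamma_a$ in place of $\Gamma$.

*Response to one ramp.* Fix $T>1/\kappa$. Start from the rest state $(z,Q,z_1,x)=(0,P^*,0,0)$, and let $\dot d_0=\Gamma\mathbf i$ on $[0,T]$. Then $z=\Delta r\,\mathbf i$ and $\Delta\dot r=\Gamma-Qr$.

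Put $J(t)=\Delta\int_0^tr\,d\tau$. Since $\dot Q\le\kappa Qr$, one has $Q\le P^*e^{\kappa J/\Delta}$, and so

$$
\dot J=\Gamma t-\int_0^tQr\,d\tau\ge\Gamma t-\frac{P^*}{\kappa}e^{\kappa J/\Delta}.
$$

Integrate over $[0,1/\kappa]$. Because $J$ is nondecreasing and $J\le(\Delta/\kappa)e^{\kappa J/\Delta}$, this gives

$$
J(1/\kappa)\ge J_\Gamma:=\frac\Delta\kappa\ln\frac{\Gamma}{2(P^*+\kappa\Delta)} .
$$

The equation for $z_1$ gives $0\le z_{1,1}\le J$, and consequently $z_{1,1}\ge J-\beta TJ^\nu$. For large $\Gamma$, it follows that $z_{1,1}\ge J_\Gamma(1-\beta TJ_\Gamma^{\nu-1})$ on $[1/\kappa,T]$. Hence

$$
x_1(T)\ge X:=\frac{1-e^{-\alpha(T-1/\kappa)}}{\alpha}\,J_\Gamma\big(1-\beta TJ_\Gamma^{\nu-1}\big).
$$

*Repetition.* While $d_0$ is constant, $r$ decays exponentially. Then $Q\to P^*$, $z_1\to0$, and $x\to0$, so every solution approaches the rest state.

The response on an interval of length $T$ depends continuously on the initial state and on $\dot d_0\in L^1$. For $(z,Q)$ this follows from local Lipschitz continuity. For $z_1$ it follows from monotonicity of $\lfloor\cdot\rceil^\nu$: in each component, the difference between two solutions grows by at most the integral of the difference between their inputs $z$.

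Construct $\dot d_0$ by alternating sufficiently long pauses with smooth, compactly supported pulses of length $T$ and norm at most $\Gamma$. Let the pulses approach $\pm\Gamma\mathbf i$ in $L^1$, and use each pulse twice, with opposite signs. The resulting $d_0$ is smooth, bounded, and $\Gamma$-Lipschitz, and it gives $\limsup\|x\|_\infty\ge X$.

Divide by $\ln\Gamma$, let $\Gamma\to\infty$, and then let $T\to\infty$. Together with the upper bound, this proves the limit in (24). Finally, $\hat e$ is bounded and independent of $d_0$, so the same limit holds for $e$. ∎

The solutions just constructed satisfy hypotheses (S1)–(S4) and (A1)–(A3) of Lee et al. (2026a) for sufficiently large rate constants. For large $\Gamma$, they violate the bounds stated there.

The gap lies in Lemma 2 of that paper. Its Lyapunov function decreases outside the boundary layer, but it can increase again inside the layer while the gain relaxes. The stated bounds remain valid in any layer for which $\Gamma\le P^*$, since then $\limsup r\le1$.

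The next result shows that the acceleration measurement cannot be dropped if the feedback is to have no pole. For static feedback, the underlying observation appears in Ovalle et al. (2025, Remark 3).

**Proposition 1 (Position–velocity feedback).** *Let $G=I$ and $f=0$. Consider a finite-dimensional controller*

$$
\dot\xi=F(t,\xi,q,\dot q),\qquad u=U(t,\xi,q,\dot q),
$$

*where $F$ and $U$ are defined everywhere, measurable in $t$, continuous in the other arguments, and bounded on bounded sets. Fix the initial state. For every $M>0$ there is a constant disturbance under which every maximal solution has $\|\dot q(t)-\dot q(0)\|=M$ at some $t\le1/2$.*

*Proof.* Consider the compact set defined by

$$
0\le t\le1,\qquad \|\xi-\xi(0)\|\le1,\qquad \|q-q(0)\|\le1,\qquad \|\dot q-\dot q(0)\|\le M .
$$

Let $\Lambda\ge1$ bound $\|F\|$, $\|\dot q\|$, and $\|a+U\|$ on this set, and take $d_0=\Lambda(1+2M)\mathbf i$. Let $t^*$ be the first time at which one of the four upper bounds is attained.

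Up to $t^*$ one has $\ddot q_1\ge2M\Lambda$, so $t^*\le1/(2\Lambda)$. In that time $\xi$ and $q$ move by at most $1/2$. The bound attained at $t^*$ must therefore be the velocity bound. ∎

No such controller can satisfy an estimate of the form (22) for all disturbances.

## 6. Implementation Summary

1. *Accuracy.* Select the surface parameters and the widths $\epsilon,\delta$ from (21) and (22).
2. *Adaptation.* Choose the initial gains and the rates according to (10). Take $\mu>0$ if the pointwise residual bound for Lipschitz disturbances is wanted. Otherwise $\mu=0$ suffices.
3. *Rate margin.* Choose $c$ so that $c/(c-1)$ is the accepted ratio of adaptive input rate to disturbance rate.
4. *Operation.* Apply (2), (3), and (5). Form $s_2$ from the measurements and $\sigma_2$ from (6), and integrate (7)–(9).

The rate estimates concern the adaptive components $v_s$ and $v_a$, as do the hypotheses they replace. Under Theorem 1(ii), a rate limiter on $v_s$ set above the stated all-time bound is never active.

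Active saturation, delay, and sampling are not covered. If the feedback is interrupted, (8) can escape in finite time, so flight software would have to cap $P$. Such restrictions are inherent in the problem, since no sampled controller can enforce a fixed bound against disturbances of arbitrary size (Ovalle et al., 2025, Proposition 4).

## 7. Numerical Evaluation of the Bounds

The values in this section are evaluations of the formulas above, not simulation results. The baseline parameters of Lee et al. (2026a), in SI units, are

$$
\epsilon=10^{-5},\quad \delta=10^{-2},\quad \lambda_1=C_1=2,\quad \lambda_2=C_2=3,\quad
\nu_s=\tfrac8{11},\quad \nu_a=\tfrac9{11},\quad L^*=0.01,\quad K^*=0.1 .
$$

They give $B_s\approx2.944\times10^{-8}$ m/s and $B_a\approx9.384\times10^{-4}$ m/s. The condition on $\kappa_0$ in (10) is met by $\eta(0)=340\ \mathrm{s^{-1}}$ and $\gamma(0)=10.7\ \mathrm{s^{-1}}$. These rates are much larger than the original adaptation rates. They are comparable to the loop bandwidths already present in that design, $L^*/\epsilon=1000\ \mathrm{s^{-1}}$ and $K^*/\delta=10\ \mathrm{s^{-1}}$.

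With zero initial errors and exact measurements, Theorem 2 gives $\|e(t)\|_\infty\le4.70\times10^{-4}$ m at every instant of both mission phases, for every perturbation satisfying (H).

The test disturbance of that paper has $\Gamma_s\approx1.096\times10^{-6}\ \mathrm{m/s^3}$. This is below $L^*$, so its baseline example is not in the regime where the original observer bound fails. For this disturbance and $c=11$, Theorem 1(ii) gives $\limsup\|\dot v_s\|\le1.21\times10^{-6}\ \mathrm{m/s^3}$.

## 8. Conclusion

A modified adaptive law was given for the second-order-surface SMDO–ASMC architecture. In continuous time, with measured acceleration and unsaturated thrusters, it guarantees global solutions and disturbance-independent tracking bounds under (H) and the tuning rule (10). The feedback is time-invariant, has no pole, and tolerates bounded regulated measurement errors of any size. For Lipschitz lumped disturbances, the adaptive input rate is ultimately within any prescribed factor greater than one of the disturbance rate.

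The original law was shown to lose accuracy logarithmically with the disturbance rate. Continuous finite-dimensional position–velocity feedback was shown to be unable to provide the same transient guarantee. Quantifying the loss of accuracy under sampling and actuator lag remains open for the new law.
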